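\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage{a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rad}{\mathcal{R}}
\newcommand{\inr}[1]{\left\langle #1 \right\rangle}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\title{Dvoretzky's theorem with polylogarithmically many random bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a random subspace of $\R^n$ of dimension $c\eps^2\log n$, generated from $O(\log^4 n)$ random bits, that with high probability cuts any given symmetric convex body in John's position in a $(1+\eps)$-Euclidean section. Thus one explicit list of $\exp(O(\log^4 n))$ subspaces contains such a section of every symmetric body in John's position. We also show that, for fixed $\eps$ and large $n$, any list with this property has at least $\exp(c(\eps)\log^2 n)$ members. As an application, if a norm in any position is given by an oracle for norming functionals, then an almost Euclidean section of logarithmic dimension can be found deterministically, with a number of queries and real operations that is quasi-polynomial in $n$ and polynomial in the logarithm of the condition number.
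\end{abstract}

\section{Introduction} \label{sec:intro}

Dvoretzky's theorem \cite{Dv} says that a normed space of large dimension has a subspace, also of large dimension, on which the norm is almost Euclidean. Milman \cite{Mi} found the right order of that dimension, $\log n$, by choosing the subspace at random. The question studied here is how much randomness this takes, or, in geometric terms, how many subspaces one has to inspect in order to be sure of meeting an almost Euclidean one.

Throughout, a \emph{body} is the unit ball $K$ of a norm $\|\cdot\|$ on $\R^n$. Its polar is denoted by $K^\circ$, so that $\|x\|=\sup_{t\in K^\circ}\inr{x,t}$. We write $\rad(T)=\sup_{t\in T}\|t\|_2$ for the Euclidean radius of a set $T$, and $G$ for the standard gaussian vector. A body is in \emph{John's position} if the ellipsoid of largest volume it contains is the Euclidean ball $B_2^n$. Every body has a linear image in that position. In the form given to it by Gordon \cite{Go}, Milman's theorem reads as follows (see \cite{AGM} for background).

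\begin{Theorem} \label{thm:classic}
Let $\GG$ be an $n\times d$ matrix with independent standard gaussian entries. For every body $K$, with probability at least $1-2e^{-4d}$,
\[
\sup_{u\in S^{d-1}} \big|\, \|\GG u\|-\E\|G\| \,\big| \leq 4\sqrt d\,\rad(K^\circ).
\]
If $K$ is in John's position, then $\rad(K^\circ)=1$ and $\E\|G\|\geq c\sqrt{\log n}$ for an absolute constant $c>0$.
\end{Theorem}

Hence a single ensemble, which does not depend on $K$, produces $(1+\eps)$-Euclidean sections of dimension $d\sim\eps^2\log n$ of all bodies in John's position. The cube shows that the order $\log n$ cannot be improved.

Other ensembles that work for general norms were found only recently. Mendelson \cite{Me} obtained isomorphic sections by factoring through an intermediate space. Bartl and Mendelson \cite{BM} obtained almost isometric ones, of the same dimension as in the gaussian case up to a factor $C\log(1/\eps)$. They use a product $D\Gamma$ in which $D$ has $n$ rows and independent symmetric subgaussian entries, and $\Gamma$ has independent rotation invariant rows. Klartag and Moshe \cite{KM} obtained polynomial dependence on $\eps$ by using an ensemble that depends on $K$. All these constructions draw at least $n$ random numbers. The lists of candidate subspaces that one gets by discretizing the known proofs have size $\exp(n^{c})$ or more, which is doubly exponential in $d$.

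Much more is known for special norms. For $\ell_1^n$, the amount of randomness was reduced in \cite{AM,LS,IS}, and explicit sections were constructed in \cite{In,GLR}. Fresen \cite{Fr} gave explicit sections of logarithmic dimension for permutation invariant norms. These arguments use the particular form of the norm, and we are not aware of a construction for general bodies that uses $n^{o(1)}$ random bits.

Our main result is that a power of $\log n$ suffices. A random object is \emph{generated from $b$ bits} if it is a function of a uniformly distributed point of $\{0,1\}^b$.

\begin{tcolorbox}
\begin{Theorem} \label{thm:main}
There are absolute constants $c_1,c_2>0$ such that the following holds. Let $0<\eps\leq1/2$ and $1\leq d\leq c_1\eps^2\log n$. There is a random subspace $E\subset\R^n$, generated from at most
\[
c_2\,\frac{d}{\eps^2}\,\log^3 n \ \leq\ c_1c_2\log^4 n
\]
bits, with the following property. For every body $K\subset \R^n$ in John's position, with probability at least $1-e^{-d}$, $\dim E=d$ and there is $r>0$ for which
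\[
r\,(B_2^n\cap E)\subset K\cap E\subset(1+\eps)\,r\,(B_2^n\cap E).
\]
\end{Theorem}
\end{tcolorbox}

The possible values of $E$ belong to an explicit list of $\exp(O(\log^4n))$ subspaces, each spanned by the columns of a product of integer matrices. So every body in John's position has an almost Euclidean section in that list. No list of polynomial length can do the same, even if one asks only for isomorphic sections and allows arbitrary ellipsoids.

\begin{Theorem} \label{thm:lower}
For every $L\geq2$ there are constants $c_1,c_2,c_3>0$ that depend only on $L$ such that the following holds. Let $n\geq c_3$ and $c_2\log\log n\leq d\leq\log n$, and let $\mathcal F$ be a family of at most $n^{c_1d}$ subspaces of $\R^n$ of dimension $d$. Then there is a body $K$ in John's position such that, for every $E\in\mathcal F$, the Banach--Mazur distance between $K\cap E$ and $B_2^d$ is larger than $L$.
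\end{Theorem}

For fixed $\eps$ and $d\sim\eps^2\log n$, the length of the shortest list therefore lies between $\exp(c(\eps)\log^2n)$ and $\exp(C\log^4n)$. We do not know the correct power of the logarithm.

Some assumption on the position is needed. Indeed, given a finite list of $d$-dimensional subspaces, take a linear map $S\colon\R^n\to\R^d$ that is injective on each of them. For small $\tau>0$, the norm $\max\{\|Sx\|_\infty,\tau\|x\|_2\}$ makes every listed section a parallelotope. An algorithm, however, can correct the position as it goes. A \emph{norming oracle} receives $x\in\R^n$ and returns some $t\in K^\circ$ with $\inr{x,t}=\|x\|$.

\begin{Theorem} \label{thm:algorithm}
There are absolute constants $c_1,c_2>0$ and a deterministic algorithm with the following property. Let $0<\eps\leq1/2$ and $1\leq d\leq c_1\eps^2\log n$. Let $\|\cdot\|$ be a norm on $\R^n$, given by a norming oracle, such that $\|x\|_2\leq\|x\|\leq\kappa\|x\|_2$. The algorithm calls the oracle at most
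\[
Q=\exp\big(c_2(d/\eps^2)^4\big)\log(2\kappa)
\]
times, performs $\mathrm{poly}(n,Q)$ operations on real numbers, and returns an $n\times d$ matrix $U$ such that $\|u\|_2\leq\|Uu\|\leq(1+\eps)\|u\|_2$ for every $u\in\R^d$.
\end{Theorem}

When $\log\kappa$ is polynomial in $n$, this gives sections of dimension $c\eps^2\log n$ in quasi-polynomial time, and of dimension $c\eps^2\log^{1/4}n$ in polynomial time. In contrast, a deterministic algorithm needs exponentially many queries to estimate the volume of a body within a constant factor \cite{El}.

\vspace{0.5em}
The proofs in \cite{Me,BM} show that the norm on the random section is of the order predicted by the gaussian mean $\E\|G\|$. That route is closed once the number of bits is $o(n)$.

\begin{Remark} \label{rem:radius}
Let $\mathcal F$ be a family of at most $e^b$ subspaces of dimension $d$, let $P_E$ be the orthogonal projection onto $E$, and set
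\[
\|x\|=\max\Big\{\|x\|_\infty,\ \max_{E\in\mathcal F}\|P_Ex\|_2\Big\}.
\]
The unit ball lies between $B_2^n$ and the cube, so it is in John's position. Its section by any $E\in\mathcal F$ is a Euclidean ball of radius $1$. On the other hand, $\E\|G\|\leq C\sqrt{b+d+\log n}$ by gaussian concentration, and the radius $\sqrt n/\E\|G\|$ predicted by the gaussian ensemble is at least $c\sqrt{n/(b+d+\log n)}$. Thus the radius $r$ in Theorem \ref{thm:main} can differ from the gaussian one by a factor close to $\sqrt n$.
\end{Remark}

A body can therefore be tailored to the ensemble. Our construction ensures that such tailoring does no harm. In place of the single intermediate space of \cite{Me,BM}, we use a chain of about $\log n$ spaces, each with half the dimension of the previous one:
\[
A=D_1D_2\cdots D_h\Gamma .
\]
The $D_j$ are normalized sign matrices whose entries have limited independence, and $\Gamma$ is a small rounded gaussian matrix.

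\begin{tcolorbox}
Each factor $D_j$ has bounded operator norm. For that reason, the only way in which it can substantially enlarge the radius of the dual ball is if the dual ball contains many well-separated points. Those points stay separated under all the remaining factors, and they force the mean of the norm to be large as well.
\end{tcolorbox}

The outcome is a version of Theorem \ref{thm:classic} for every norm, in which $\E\|G\|$ is replaced by a number $\Lambda$ that depends on the realization. Let $\delta_N(T)$ be the largest $\delta$ for which a compact set $T$ contains $N$ points at mutual Euclidean distances at least $\delta$, and put
\[
\lambda_k(K)=\max\Big\{\max_{2\leq N\leq ne^k}\delta_N(K^\circ)\sqrt{\log N},\ \ \sqrt n\min_{x\in S^{n-1}}\|x\|\Big\}.
\]

\begin{Theorem} \label{thm:general}
There are absolute constants $c_1,c_2,c_3>0$ such that the following holds. Let $n\geq3$, $d\geq1$, $0<\eps\leq1/2$ and $k=d/\eps^2$. There is a random operator $A\colon\R^d\to\R^n$, generated from at most $c_1k(k+\log n)\log^2n$ bits, with the following property. For every body $K\subset\R^n$, with probability at least $1-\frac12e^{-d}$, there is $\Lambda\geq c_2\lambda_k(K)$ for which
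\[
\sup_{u\in S^{d-1}}\big|\,\|Au\|-\Lambda\,\big|\leq c_3\Big(\eps\Lambda+\sqrt d\,\rad(K^\circ)\Big).
\]
\end{Theorem}

The quantity $\lambda_k(K)$ may be much smaller than $\E\|G\|$, so Theorem \ref{thm:general} does not recover the critical dimension $(\E\|G\|/\rad(K^\circ))^2$ of every body. It does give the order $\log n$ in John's position, and sometimes much more.

\begin{Example}
Suppose that $\sqrt{k/n}\,\|x\|_2\leq\|x\|\leq\|x\|_2$. Then $\lambda_k(K)\geq\sqrt k$, and $A$ is a $(1\pm C\eps)$-embedding of $\ell_2^d$ with $d=\eps^2k$, which uses $\mathrm{poly}(k,\log n)$ bits. This applies to every rotation of $\ell_p^n$, $2\leq p<\infty$, for all $k\leq n^{2/p}$. For fixed $p$, that is the order of the critical dimension.
\end{Example}

\begin{Remark}
Several ingredients are borrowed. Sign matrices with limited independence were used for dimension reduction by Clarkson and Woodruff \cite{CW}. Composing several reductions in order to save random bits is an idea of Kane, Meka and Nelson \cite{KMN}. Those results concern the image of a fixed vector; here the composition serves to control the image of an arbitrary set. The proof of Theorem \ref{thm:lower} uses nested random samples, as in Thorup and Zwick \cite{TZ}, and the $\eps$-net argument of Haussler and Welzl \cite{HW}. The change of position in Theorem \ref{thm:algorithm} is the rank-one update of Khachiyan's rounding algorithm \cite{Kh}.
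\end{Remark}

Theorems \ref{thm:general} and \ref{thm:main} are proved in Sections \ref{sec:prelim}--\ref{sec:last}, Theorem \ref{thm:lower} in Section \ref{sec:lower}, and Theorem \ref{thm:algorithm} in Section \ref{sec:algorithm}.

\section{Preliminaries and a reduction step} \label{sec:prelim}

Unless stated otherwise, $c,C,c_1,c_2,\dots$ are positive absolute constants that need not be the same at each occurrence. The constants $C_0$ and $C_1$ are fixed once and for all below. For a matrix $X$, we write $X^\top$ for its transpose and $\|X\|_{\rm op}$ for its operator norm between Euclidean spaces. For a compact symmetric set $T\subset\R^m$, put
\[
h_T(y)=\sup_{t\in T}\inr{y,t}\qquad\text{and}\qquad\ell_*(T)=\E\,h_T(G).
\]
Thus $h_T$ is a seminorm, and $\ell_*(T)$ is the gaussian mean width of $T$.

\subsection{Preliminaries}

We use five standard facts. For the first four, see \cite{AGM,Go,Ve}.

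\begin{enumerate}
\item[(F1)] \emph{Sudakov's inequality.} For every $N\geq2$, $\ell_*(T)\geq c\,\delta_N(T)\sqrt{\log N}$.

\item[(F2)] \emph{The Chevet--Gordon inequalities.} If $\GG$ is a standard gaussian $m\times d$ matrix, then
\[
\ell_*(T)-\sqrt d\,\rad(T)\leq\E\min_{u\in S^{d-1}}h_T(\GG u)\leq\E\max_{u\in S^{d-1}}h_T(\GG u)\leq\ell_*(T)+\sqrt d\,\rad(T).
\]

\item[(F3)] \emph{Gaussian concentration.} If $F$ is $\sigma$-Lipschitz, then $\E e^{\theta(F(G)-\E F(G))}\leq e^{\theta^2\sigma^2/2}$ for all $\theta\in\R$. In particular, $\PP(F(G)>\E F(G)+s\sigma)\leq e^{-s^2/2}$ for $s>0$.

\item[(F4)] \emph{Sign matrices.} There is an absolute constant $C_1$ such that the following holds. Let $X$ have $N$ rows, at most $2N$ columns, and independent entries that are uniform on $\{\pm N^{-1/2}\}$. Then for every unit vector $t$ and $2\leq r\leq N$,
\[
\big\|\,\|Xt\|_2^2-1\,\big\|_{L_r}\leq C_1\sqrt{r/N}
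\qquad\text{and}\qquad
\big\|\,\|X\|_{\rm op}\big\|_{L_{2r}}\leq C_1 .
\]

\item[(F5)] \emph{Limited independence.} One can generate $2^a$ unbiased signs, any $s$ of which are independent, from $sa$ bits. Indeed, take a uniformly distributed polynomial $P$ of degree less than $s$ over the field $\mathbb F_{2^a}$, and use the signs $(-1)^{\mathrm{Tr}P(x)}$, $x\in\mathbb F_{2^a}$.
\end{enumerate}

\subsection{The ensemble} \label{sec:ensemble}

Fix $n,d,\eps$ as in Theorem \ref{thm:general}, and set
\[
k=\frac d{\eps^2},\qquad q=\lceil\log_2n\rceil,\qquad p=\lceil kq^2\rceil .
\]
Note that $k\geq4d$, that $p\geq4q^2$, and that $p\geq k+\log n$. Let $C_0=\max\{e^{32},(14C_1)^4\}$, and let $m_0$ be the smallest power of $2$ that is at least $C_0p$.

If $m_0\geq n$, put $h=0$ and $m=n$, and let $D$ be the identity. Otherwise, put $m=m_0$, $h=q-\log_2m$, and
\[
n_0=n,\qquad n_j=2^{q-j}\quad\text{for }1\leq j\leq h .
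\]
Then $n_{j-1}\leq2n_j$ and $n_h=m$. In both cases, $h\leq q$ and $m\leq2C_0p$.

For $1\leq j\leq h$, set
\[
\rho_j=\frac{n_j}p\geq C_02^{h-j},\qquad\eta_j=C_1\rho_j^{-1/4},
\]
and let $r_j$ be the smallest even integer that is at least $16p/\log\rho_j$. Since $32\leq\log\rho_j\leq q$, and by the choice of $C_0$,
\begin{equation} \label{eq:parameters}
16kq\leq r_j\leq p\leq n_j\qquad\text{and}\qquad\sum_{j=1}^h\eta_j\leq7C_1C_0^{-1/4}\leq\frac12 .
\end{equation}

\begin{tcolorbox}
Let $D_1,\dots,D_h$ be independent, where $D_j$ is an $n_{j-1}\times n_j$ matrix with entries $\pm n_j^{-1/2}$ whose signs are generated as in (F5) with $s=2r_j$. Set
\[
D=D_1\cdots D_h\colon\R^m\to\R^n\qquad\text{and}\qquad A=D\Gamma,
\]
where $\Gamma\colon\R^d\to\R^m$ is the matrix constructed in Lemma \ref{lem:last}, taken independent of $D_1,\dots,D_h$.
\end{tcolorbox}

Let us count the bits. The matrix $D_j$ has at most $2n_j^2$ entries, and $r_j\leq32p/\log\rho_j$. By (F5), the number of bits it requires is at most
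\[
2r_j(1+2\log_2n_j)\leq Cp\,\frac{\log\rho_j+\log p}{\log\rho_j}\leq Cp\Big(1+\frac{\log p}{1+h-j}\Big).
\]
The sum over $j$ is at most $Cp(q+\log p\cdot\log(2q))$. This is at most $Cp(k+q)$, because $\log p\leq C\log(k+q)$. By Lemma \ref{lem:last}, $\Gamma$ requires at most $Cmk\leq Cpk$ bits. The total is at most $Ck(k+\log n)\log^2n$, as stated in Theorem \ref{thm:general}.

\subsection{A reduction step}

Fix a body $K$, and consider the random set and the random number
\[
T=D^\top K^\circ\subset\R^m,\qquad\Lambda=\ell_*(T).
\]
Then $\|Dy\|=h_T(y)$ for every $y\in\R^m$, and in particular $\|Au\|=h_T(\Gamma u)$. We shall verify three conditions.

\begin{enumerate}
\item[(1)] \underline{The radius is controlled by the mean width:} with probability at least $1-2e^{-k}$,
\begin{equation} \label{eq:cond-1}
\rad(T)\leq2\rad(K^\circ)+C\frac{\Lambda}{\sqrt k}.
\end{equation}
\item[(2)] \underline{The mean width is not too small:} with probability at least $1-e^{-k}$,
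\begin{equation} \label{eq:cond-2}
\Lambda\geq c\,\lambda_k(K).
\end{equation}
\item[(3)] \underline{The last factor behaves like a gaussian matrix:} conditionally on $D$, with probability at least $1-5e^{-4d}$,
\begin{equation} \label{eq:cond-3}
\sup_{u\in S^{d-1}}|h_T(\Gamma u)-\ell_*(T)|\leq\eps\,\ell_*(T)+6\sqrt d\,\rad(T).
\end{equation}
\end{enumerate}

These are proved in Theorem \ref{thm:radius}, Lemma \ref{lem:width} and Lemma \ref{lem:last}, respectively.

\begin{proof}[Proof of Theorem \ref{thm:general}]
Since $k\geq4d$, the three conditions hold together with probability at least $1-8e^{-4d}\geq1-\frac12e^{-d}$. Substitute \eqref{eq:cond-1} into \eqref{eq:cond-3}, and use that $\sqrt{d/k}=\eps$.
\end{proof}

For use in Section \ref{sec:algorithm}, we deduce Theorem \ref{thm:main} under a slightly weaker assumption on the position.

\begin{Definition}
A body $K\subset\R^n$ is in \emph{weak John position} if $\rad(K^\circ)\leq2$ and there is a finitely supported probability measure $\mu$ on $K^\circ$ with $\int t\otimes t\,d\mu(t)=\frac1n\mathrm{Id}$.
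\end{Definition}

By John's theorem (see \cite{AGM}), a body in John's position is in weak John position.

\begin{Corollary} \label{cor:John}
There are absolute constants $c_0,c_1,c_2>0$ such that the following holds. Let $0<\eps\leq1/2$ and $1\leq d\leq c_1\eps^2\log n$, and let $A$ be the operator of Section \ref{sec:ensemble} with $c_0\eps$ in place of $\eps$. Then $A$ is generated from at most $c_2\eps^{-2}d\log^3n$ bits. For every body $K$ in weak John position, with probability at least $1-\frac12e^{-d}$,
\begin{equation} \label{eq:John}
0<\max_{u\in S^{d-1}}\|Au\|\leq\Big(1+\frac\eps{10}\Big)\min_{u\in S^{d-1}}\|Au\| .
\end{equation}
\end{Corollary}

\begin{proof}
Let $t_1,\dots,t_i\in K^\circ$ with $i\leq n/2$, and let $P$ be the orthogonal projection onto the orthogonal complement of their span. Then $\int\|Pt\|_2^2\,d\mu(t)\geq(n-i)/n\geq1/2$. So some $t_{i+1}\in K^\circ$ is at distance at least $1/\sqrt2$ from that span. This yields $\lfloor n/2\rfloor+1\geq\sqrt n$ points of $K^\circ$ at mutual distances at least $1/\sqrt2$. Therefore $\lambda_k(K)\geq\frac12\sqrt{\log n}$.

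On the event of Theorem \ref{thm:general}, it follows that
\[
\sup_{u\in S^{d-1}}\Big|\frac{\|Au\|}\Lambda-1\Big|\leq C\Big(c_0\eps+\sqrt{\frac d{\log n}}\Big)\leq\frac\eps{25},
\]
provided that $c_0$ and $c_1$ are small enough. This implies \eqref{eq:John}. The bound on the number of bits holds because $d/(c_0\eps)^2\leq C\log n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Set $E=A\R^d$, and apply Corollary \ref{cor:John} both to $K$ and to $B_2^n$. With probability at least $1-e^{-d}$, the operator $A$ is injective, and the ratio $\|x\|/\|x\|_2$ varies on $E\setminus\{0\}$ by a factor of at most $(1+\eps/10)^2\leq1+\eps$.
\end{proof}

\section{The radius is controlled by the mean width---proof of \eqref{eq:cond-1}} \label{sec:radius}

This section contains the main point of the argument. Note that no assumption is made on the complexity of $K^\circ$.

\begin{Theorem} \label{thm:radius}
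There is an absolute constant $C$ such that for every body $K\subset\R^n$, with probability at least $1-2e^{-k}$,
\[
\rad(D^\top K^\circ)\leq2\rad(K^\circ)+\frac C{\sqrt k}\,\ell_*(D^\top K^\circ).
\]
\end{Theorem}

\subsection{Highlights of the proof of Theorem \ref{thm:radius}}

The operator $D^\top$ is random enough to preserve the lengths of about $e^{2p}$ given vectors. That is far too few for a chaining argument on $K^\circ$, whose nets can have size exponential in $n$. As Remark \ref{rem:radius} suggests, the radius really can grow by a factor close to $\sqrt n$.

We follow the sets $T_j=D_j^\top\cdots D_1^\top K^\circ$ one step at a time. In $T_j$ we select about $e^p$ points that are $\delta_j$-separated and also form a $\delta_j$-net. We have no prior control on the scale $\delta_j$, but it can be used in two ways.

\begin{tcolorbox}
\begin{description}
\item{$(1)$} {\it The points form a net.} The next factor almost preserves their lengths and has bounded operator norm. So, apart from a factor $1+\eta_{j+1}$, the radius grows by at most $C\delta_j$.
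\item{$(2)$} {\it The points are separated.} All the remaining factors almost preserve their mutual distances. So the final mean width is at least $c\,\delta_j\sqrt p$.
\end{description}
\end{tcolorbox}

There are at most $q$ steps, so the total additive growth is at most $Cq\Lambda/\sqrt p$. This is the reason for the choice $p\sim kq^2$.

\subsection{Estimates on a single factor}

We say that $D_j$ \emph{respects} a vector $t\in\R^{n_{j-1}}$ if
\[
(1-\eta_j)\|t\|_2\leq\|D_j^\top t\|_2\leq(1+\eta_j)\|t\|_2 .
\]
For $0\leq j\leq h$, a vector $t\in\R^{n_j}$ \emph{survives} if $D_i$ respects $D_{i-1}^\top\cdots D_{j+1}^\top t$ for every $j<i\leq h$; an empty product is the identity. By \eqref{eq:parameters}, a vector that survives satisfies
\begin{equation} \label{eq:survive}
\|D_h^\top\cdots D_{j+1}^\top t\|_2\geq\tfrac12\|t\|_2 .
\end{equation}

\begin{Lemma} \label{lem:factor}
The matrices $D_1,\dots,D_h$ have the following properties.
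\begin{enumerate}
\item[(1)] Every fixed $t\in\R^{n_j}$ survives with probability at least $1-qe^{-4p}$.
\item[(2)] With probability at least $1-e^{-k}$, $\|D_j\|_{\rm op}\leq eC_1$ for all $1\leq j\leq h$.
\end{enumerate}
\end{Lemma}

\begin{proof}
The entries of $D_i$ are $2r_i$-wise independent. Hence a polynomial of degree at most $2r_i$ in those entries has the same expectation as it would under full independence.

For a unit vector $t$, the function $(\|D_i^\top t\|_2^2-1)^{r_i}$ is such a polynomial, and $r_i$ is even. If $D_i$ does not respect $t$, then $|\,\|D_i^\top t\|_2^2-1|>\eta_i$. By (F4) and Markov's inequality, and since $r_i\leq p$, this has probability at most
\[
\Big(\frac{C_1\sqrt{p/n_i}}{\eta_i}\Big)^{r_i}=\rho_i^{-r_i/4}\leq e^{-4p}.
\]
The vector $D_{i-1}^\top\cdots D_{j+1}^\top t$ is independent of $D_i$, so (1) follows from the union bound over $i$.

The trace of $(D_j^\top D_j)^{r_j}$ is also a polynomial of degree $2r_j$. It lies between $\|D_j\|_{\rm op}^{2r_j}$ and $n_j\|D_j\|_{\rm op}^{2r_j}$. Hence (F4) gives $\E\|D_j\|_{\rm op}^{2r_j}\leq n_jC_1^{2r_j}$. By Markov's inequality and \eqref{eq:parameters}, the event in (2) fails with probability at most
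\[
\sum_{j=1}^hn_je^{-2r_j}\leq2^qe^{-32kq}\leq e^{-k}. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:radius}}

There is nothing to prove if $h=0$. Otherwise, set $T_0=K^\circ$ and $T_j=D_j^\top T_{j-1}$, so that $T_h=T$. Let $M=\lceil e^p\rceil$.

\vspace{0.8em}
\noindent\underline{\bf Step 1 --- selecting the points.}
Fix $0\leq j<h$, and choose any point $t_{j,1}\in T_j$. Having chosen $t_{j,1},\dots,t_{j,i}$, let $t_{j,i+1}$ be a point of $T_j$ that is farthest from them. Stop after $M$ points, and put
\[
\delta_j=\max_{t\in T_j}\min_{1\leq i\leq M}\|t-t_{j,i}\|_2 .
\]
The largest distance to the chosen points does not increase during this process. Therefore
\begin{equation} \label{eq:separated}
\|t_{j,i}-t_{j,i'}\|_2\geq\delta_j\qquad\text{for }i\neq i'.
\end{equation}
All the choices are made as functions of $D_1,\dots,D_j$.

Let $W_j$ consist of the points $t_{j,i}$ and the differences $t_{j,i}-t_{j,i'}$ for $i<i'$. Then $|W_j|\leq M^2\leq4e^{2p}$, and $W_j$ is independent of $D_{j+1},\dots,D_h$. Apply part (1) of Lemma \ref{lem:factor} conditionally on $D_1,\dots,D_j$. The probability that some vector in one of the sets $W_0,\dots,W_{h-1}$ does not survive is at most
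\[
q\cdot4e^{2p}\cdot qe^{-4p}\leq pe^{-2p}\leq e^{-k}.
\]
Let $\Omega$ be the event that all these vectors survive and that $\|D_j\|_{\rm op}\leq eC_1$ for every $j$. Then $\PP(\Omega)\geq1-2e^{-k}$, and we work on $\Omega$ from here on.

\vspace{0.8em}
\noindent\underline{\bf Step 2 --- the growth of the radius.}
Let $t\in T_j$, and choose $i$ with $\|t-t_{j,i}\|_2\leq\delta_j$. Since $D_{j+1}$ respects $t_{j,i}$,
\[
\|D_{j+1}^\top t\|_2\leq\|D_{j+1}^\top t_{j,i}\|_2+\|D_{j+1}\|_{\rm op}\,\delta_j\leq(1+\eta_{j+1})\rad(T_j)+eC_1\delta_j .
\]
Thus $\rad(T_{j+1})\leq(1+\eta_{j+1})\rad(T_j)+eC_1\delta_j$. By \eqref{eq:parameters} we have $\prod_j(1+\eta_j)\leq2$, and iterating gives
\begin{equation} \label{eq:growth}
\rad(T)\leq2\rad(K^\circ)+2eC_1\sum_{j=0}^{h-1}\delta_j .
\end{equation}

\vspace{0.5em}
\noindent\underline{\bf Step 3 --- the growth is visible in the mean width.}
Fix $0\leq j<h$. The $M$ points $D_h^\top\cdots D_{j+1}^\top t_{j,i}$ belong to $T$. By \eqref{eq:survive} and \eqref{eq:separated}, their mutual distances are at least $\delta_j/2$. Sudakov's inequality gives $\Lambda\geq c\,\delta_j\sqrt p$. Hence
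\[
\sum_{j=0}^{h-1}\delta_j\leq\frac{Cq\Lambda}{\sqrt p}\leq\frac{C\Lambda}{\sqrt k},
\]
and the claim follows from \eqref{eq:growth}. \qed

\section{The mean width is not too small---proof of \eqref{eq:cond-2}}

\begin{Lemma} \label{lem:width}
There is an absolute constant $c>0$ such that for every body $K\subset\R^n$, with probability at least $1-e^{-k}$, $\ell_*(D^\top K^\circ)\geq c\,\lambda_k(K)$.
\end{Lemma}

\begin{proof}
Let $N$ maximize $\delta_N(K^\circ)\sqrt{\log N}$ over $2\leq N\leq ne^k$. Let $t_1,\dots,t_N\in K^\circ$ be at mutual distances at least $\delta_N(K^\circ)$. Consider the differences $t_i-t_{i'}$ for $i<i'$, together with the standard basis vectors $e_1,\dots,e_n$. Since $ne^k\leq e^p$, there are at most $e^{2p}$ such vectors. By Lemma \ref{lem:factor}, they all survive with probability at least $1-qe^{-2p}\geq1-e^{-k}$.

On that event, \eqref{eq:survive} and Sudakov's inequality give $\Lambda\geq c\,\delta_N(K^\circ)\sqrt{\log N}$. Moreover, by the equivalence of the first two moments of a gaussian norm,
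\[
\E_G\|DG\|_2\geq c\Big(\sum_{i=1}^n\|D^\top e_i\|_2^2\Big)^{1/2}\geq\frac c2\sqrt n .
\]
It follows that $\Lambda=\E_G\|DG\|\geq\frac c2\sqrt n\min_{x\in S^{n-1}}\|x\|$.
\end{proof}

\section{The last factor---proof of \eqref{eq:cond-3}} \label{sec:last}

The last factor is small enough for all its entries to be random. It only has to be discretized. Set
\[
\mathcal G=\Big\{X\in(\eps\mathbb Z)^{m\times d}:\ \sum_{i,l}|X_{il}|\leq5md\Big\}.
\]
With $S=\lfloor5md/\eps\rfloor$, counting signs and absolute values separately shows that
\begin{equation} \label{eq:count}
|\mathcal G|\leq2^{md}\binom{md+S}{md}\leq\Big(\frac{30}\eps\Big)^{md}\leq e^{Cmk}.
\end{equation}

\begin{Lemma} \label{lem:last}
There is a random matrix $\Gamma$ with values in $\mathcal G$, generated from at most $Cmk$ bits, such that for every compact symmetric $T\subset\R^m$, \eqref{eq:cond-3} holds with probability at least $1-5e^{-4d}$.
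\end{Lemma}

\begin{proof}
Let $\GG$ be a standard gaussian $m\times d$ matrix, and let $\Gamma'$ be obtained by rounding each of its entries to the nearest point of $\eps\mathbb Z$. Put $F(X)=\max_{u\in S^{d-1}}h_T(Xu)$. Both $F$ and the corresponding minimum are $\rad(T)$-Lipschitz functions of the entries of $X$. By (F2) and (F3), with probability at least $1-2e^{-4d}$,
\begin{equation} \label{eq:gaussian}
\sup_{u\in S^{d-1}}|h_T(\GG u)-\ell_*(T)|\leq4\sqrt d\,\rad(T).
\end{equation}

The entries of $\Delta=(\Gamma'-\GG)/\eps$ are independent, symmetric, and bounded by $1/2$. Let $\xi$ be one of them, let $g$ be a standard gaussian variable, and note that $a=\E|g|\geq1/2$. For every convex function $\varphi$,
\[
\E\varphi(\xi)\leq\frac{\varphi(a)+\varphi(-a)}2\leq\E\varphi(g).
\]
For $\theta>0$ the function $e^{\theta F}$ is convex. Replacing the entries one at a time, and then using (F2) and (F3),
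\[
\E e^{\theta F(\Delta)}\leq\E e^{\theta F(\GG)}\leq\exp\Big(\theta\big(\ell_*(T)+\sqrt d\,\rad(T)\big)+\tfrac12\theta^2\rad^2(T)\Big).
\]
Thus, with probability at least $1-e^{-4d}$, we have $F(\Gamma'-\GG)\leq\eps(\ell_*(T)+4\sqrt d\,\rad(T))$. Together with \eqref{eq:gaussian}, this shows that $\Gamma'$ satisfies \eqref{eq:cond-3} with probability at least $1-3e^{-4d}$.

The function $X\mapsto\sum_{i,l}|X_{il}|$ is $\sqrt{md}$-Lipschitz and has gaussian mean at most $md$. By (F3), $\sum_{i,l}|\GG_{il}|\leq4md$ with probability at least $1-e^{-4d}$, and in that case $\Gamma'\in\mathcal G$.

Finally, let $b=\lceil\log_2(e^{4d}|\mathcal G|)\rceil$, which is at most $Cmk$ by \eqref{eq:count}. Define the law of $\Gamma$ by rounding $\PP(\Gamma'=X)$ down to a multiple of $2^{-b}$ for each $X\in\mathcal G$, and adding the remaining mass to the zero matrix. Then $\Gamma$ is generated from $b$ bits, and its law is within $2e^{-4d}$ of the law of $\Gamma'$ in total variation.
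\end{proof}

This completes the proofs of Theorem \ref{thm:general}, Corollary \ref{cor:John} and Theorem \ref{thm:main}.

\begin{Remark} \label{rem:list}
In the setting of Corollary \ref{cor:John}, let $\mathcal A$ be the list of all products $D_1\cdots D_hX$, where each $D_j$ runs over the matrices given by (F5) and $X$ runs over $\mathcal G$. By the count in Section \ref{sec:ensemble} and \eqref{eq:count}, this list has at most $\exp(C\eps^{-2}d\log^3n)$ members, and it can be written down in a number of steps of the same form. For every body in weak John position, some $A\in\mathcal A$ satisfies \eqref{eq:John}.
\end{Remark}

\section{Short lists do not suffice---proof of Theorem \ref{thm:lower}} \label{sec:lower}

The body is cut out by functionals that lie in the listed subspaces, with weights that range over about $\log n$ scales. The weights are arranged so that, on each subspace, only a few of the functionals matter. A polytope with few facets cannot be close to an ellipsoid.

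Set
\[
c_1=\frac1{128L^2\log(2L)},\qquad c_2=40L^2,\qquad\rho=e^{-d/(8L^2)},\qquad J=\Big\lfloor\frac{\log n}{4\log(2L)}\Big\rfloor .
\]
The assumption $d\geq c_2\log\log n$ means that $\rho\leq\log^{-5}n$. Throughout the proof, $n$ is large in terms of $L$. Choose an orthonormal basis in each $E\in\mathcal F$, and let $V$ be the union of those bases. Then $|V|\leq dn^{c_1d}$, and in particular $\log(|V|+1)\leq\log^2n$.

\vspace{0.8em}
\noindent\underline{\bf Step 1 --- a cube that is invisible on $\mathcal F$.}
Recall that for a unit vector $y\in\R^N$ and $0\leq s<1$, the cap $\{\theta\in S^{N-1}:\inr{\theta,y}\geq s\}$ has normalized measure at most $e^{-Ns^2/2}$ (see \cite{Ba}). We have $2n|V|\exp(-n^{1/5}/2)<1$. Hence a random orthonormal basis $u_1,\dots,u_n$ of $\R^n$ satisfies, with positive probability, $|\inr{u_i,v}|\leq n^{-2/5}$ for all $i$ and all $v\in V$. Fix such a basis. If $x\in E\in\mathcal F$, then expanding $x$ in the basis of $E$ gives
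\begin{equation} \label{eq:invisible}
\max_{1\leq i\leq n}|\inr{x,u_i}|\leq dn^{-2/5}\max_{v\in V}|\inr{x,v}|\leq n^{-1/4}\max_{v\in V}|\inr{x,v}| .
\end{equation}

\vspace{0.5em}
\noindent\underline{\bf Step 2 --- nested samples.}
Let $\mathcal S$ be the collection of all sets of the form $\{v\in V:\phi(P_Ev)>1\}$, where $E\in\mathcal F$ and $\phi$ is a quadratic form on $E$.

\begin{Lemma} \label{lem:nested}
There are sets $V=V_0\supset V_1\supset\dots\supset V_J=\emptyset$ such that for all $S\in\mathcal S$ and $0\leq l<J$,
\[
S\cap V_{l+1}=\emptyset\quad\text{implies}\quad|S\cap V_l|\leq\rho^{-2}.
\]
\end{Lemma}

\begin{proof}
For a fixed $E$, the functions $v\mapsto\phi(P_Ev)-1$ lie in a linear space of dimension at most $d^2+1$. So the sets on which they are positive form a class of VC dimension at most $d^2+1$. By the Sauer--Shelah lemma (see \cite{Ve}), $|\mathcal S|\leq|\mathcal F|(|V|+1)^{d^2+1}\leq\exp(C\log^4n)$.

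Obtain $V_{l+1}$ from $V_l$ by keeping each point independently with probability $\rho$. For given $S$ and $l$, the implication fails with probability at most $(1-\rho)^{\rho^{-2}}\leq\exp(-\log^5n)$. Thus all the implications hold with probability at least $3/4$. Also, $J\geq\log n/(8\log(2L))$, and therefore
\[
\PP(V_J\neq\emptyset)\leq|V|\rho^J\leq dn^{c_1d}\cdot n^{-2c_1d}\leq\tfrac14 . \qedhere
\]
\end{proof}

\vspace{0.5em}
\noindent\underline{\bf Step 3 --- the body.}
For $0\leq l\leq J$ put $w_l=n^{-1/4}(2L)^l\leq1$, and let $K$ be the unit ball of
\[
\|x\|=\max\Big\{\max_{1\leq i\leq n}|\inr{x,u_i}|,\ \max_{0\leq l<J}\ \max_{v\in V_l}\ w_l|\inr{x,v}|\Big\}.
\]
The body $K$ contains $B_2^n$, and it is contained in a cube whose ellipsoid of maximal volume is $B_2^n$. So $K$ is in John's position. By \eqref{eq:invisible}, the first term in the maximum can be omitted on every $E\in\mathcal F$.

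Suppose that some $E\in\mathcal F$ carries a Euclidean norm $|\cdot|$ with $|x|\leq\|x\|\leq L|x|$ for all $x\in E$. For $v\in V$, set $|v|_*=\sup\{\inr{x,v}:x\in E,\ |x|\leq1\}$. Then $|v|_*^2$ is a quadratic form in $P_Ev$, and
\begin{equation} \label{eq:dual-bound}
w_l|v|_*\leq L\qquad\text{for every }0\leq l\leq J\text{ and }v\in V_l .
\end{equation}
For $0\leq l<J$, the set $S_l=\{v\in V:w_l|v|_*>1/2\}$ belongs to $\mathcal S$. Every $v\in S_l$ satisfies $w_{l+1}|v|_*>L$, so $S_l\cap V_{l+1}=\emptyset$ by \eqref{eq:dual-bound}. Lemma \ref{lem:nested} gives $|S_l\cap V_l|\leq\rho^{-2}$.

Now let $x\in E$ with $|x|=1$. Since $\|x\|\geq1$, there are $l<J$ and $v\in V_l$ with $w_l|\inr{x,v}|\geq1$, and necessarily $v\in S_l$. By \eqref{eq:dual-bound}, for each such pair $(l,v)$, the points $x$ that satisfy this inequality form at most two caps in the unit sphere of $(E,|\cdot|)$. Each cap has measure at most $e^{-d/(2L^2)}=\rho^4$. These caps cover the sphere, so
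\[
1\leq2J\rho^{-2}\rho^4\leq2\log^{-9}n,
\]
which is a contradiction. \qed

\section{A deterministic algorithm---proof of Theorem \ref{thm:algorithm}} \label{sec:algorithm}

The algorithm does not attempt to compute John's position of $K$. It applies Corollary \ref{cor:John} to the norm defined by the functionals it has seen, which agrees with $\|\cdot\|$ at the points being tested. The operations used are arithmetic operations, comparisons and square roots.

Let $c_1$ be the constant from Corollary \ref{cor:John}. By restricting the norm and the answers of the oracle to a coordinate subspace, we may assume that $n$ is the smallest integer with $d\leq c_1\eps^2\log n$. Then $\log n\leq Cd/\eps^2$, and the list $\mathcal A$ from Remark \ref{rem:list} has at most $\exp(C(d/\eps^2)^4)$ members.

Set $\delta=\eps/10$. By normalizing the points of a grid, construct a $\delta$-net $\mathcal N\subset S^{d-1}$ of cardinality at most $(C\sqrt d/\eps)^d$. Say that an $n\times d$ matrix $Y$ \emph{passes the test} if
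\[
0<\max_{u\in\mathcal N}\|Yu\|\leq(1+\delta)a,\qquad\text{where }a=\min_{u\in\mathcal N}\|Yu\| .
\]
Suppose that $Y$ passes the test. Then $s=\max_{u\in S^{d-1}}\|Yu\|$ satisfies $s\leq(1+\delta)a+\delta s$, so $s\leq(1+3\delta)a$. Consequently, $\min_{u\in S^{d-1}}\|Yu\|\geq a-\delta s\geq(1-2\delta)a$. Since $(1+3\delta)/(1-2\delta)\leq1+\eps$, the matrix $U=Y/((1-2\delta)a)$ is a valid output.

The algorithm maintains a finitely supported probability measure $\mu$ on $K^\circ$, together with the matrix $\Sigma=n\int t\otimes t\,d\mu(t)$. Because $\rad(K^\circ)\leq\kappa$, we always have
\begin{equation} \label{eq:det}
\det\Sigma\leq(\mathrm{tr}\,\Sigma/n)^n\leq\kappa^{2n}.
\end{equation}

\vspace{0.5em}
\noindent\underline{\bf The initial measure.}
For $i=1,\dots,n$, choose a unit vector $x_i$ orthogonal to $t_1,\dots,t_{i-1}$, and let $t_i$ be the answer of the oracle at $x_i$. The distance from $t_i$ to the span of its predecessors is at least $\inr{x_i,t_i}=\|x_i\|\geq1$. Let $\mu$ be the uniform measure on $t_1,\dots,t_n$. Then $\det\Sigma\geq1$.

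\vspace{0.8em}
\noindent\underline{\bf One round.}
Use the Cholesky factorization to find a matrix $B$ with $B^\top\Sigma B=\mathrm{Id}$. Call the oracle at $BAu$ for all $A\in\mathcal A$ and $u\in\mathcal N$. If some $BA$ passes the test, stop.

Otherwise, let $S\subset K^\circ$ consist of the support of $\mu$ and the answers received in this round. We claim that $\|B^\top t\|_2>2$ for some $t\in S$. To see this, consider the norm
\[
\|x\|'=\max_{t\in S}\big|\inr{x,B^\top t}\big| .
\]
It satisfies $\|x\|'\leq\|Bx\|$, with equality when $x=Au$ for $A\in\mathcal A$ and $u\in\mathcal N$. Its dual ball is $\mathrm{conv}(\pm B^\top S)$. This set carries the image of $\mu$ under $B^\top$, whose second moment matrix is $\frac1n\mathrm{Id}$. If the claim were false, the unit ball of $\|\cdot\|'$ would be in weak John position. By Remark \ref{rem:list}, some $A\in\mathcal A$ would satisfy \eqref{eq:John} for $\|\cdot\|'$, and $BA$ would have passed the test.

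Take $t\in S$ with $\|B^\top t\|_2>2$. Replace $\mu$ by the measure that gives weight $1-\frac1{2n}$ to $\mu$ and weight $\frac1{2n}$ to the point $t$, and start a new round. The new matrix $\Sigma'$ satisfies
\[
B^\top\Sigma'B=\Big(1-\frac1{2n}\Big)\mathrm{Id}+\frac12\,B^\top t\otimes B^\top t,
\]
and therefore
\[
\frac{\det\Sigma'}{\det\Sigma}=\Big(1-\frac1{2n}\Big)^{n-1}\Big(1-\frac1{2n}+\frac12\|B^\top t\|_2^2\Big)\geq\frac54 .
\]

By \eqref{eq:det}, the algorithm stops after at most $1+9n\log\kappa$ rounds. Each round makes $|\mathcal A||\mathcal N|\leq\exp(C(d/\eps^2)^4)$ calls to the oracle and adds at most one point to the support of $\mu$. Since $\log n\leq Cd/\eps^2$, the stated bounds on the number of calls and on the number of operations follow. \qed

\begin{thebibliography}{99}

\bibitem{AGM} S.~Artstein-Avidan, A.~Giannopoulos and V.~D.~Milman. \emph{Asymptotic Geometric Analysis, Part I}. American Mathematical Society, 2015.

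\bibitem{AM} S.~Artstein-Avidan and V.~D.~Milman. Logarithmic reduction of the level of randomness in some probabilistic geometric constructions. \emph{J. Funct. Anal.}, 235:297--329, 2006.

\bibitem{Ba} K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, pages 1--58. Cambridge University Press, 1997.

\bibitem{BM} D.~Bartl and S.~Mendelson. Optimal non-gaussian Dvoretzky-Milman embeddings. arXiv:2309.12069.

\bibitem{CW} K.~L.~Clarkson and D.~P.~Woodruff. Numerical linear algebra in the streaming model. In \emph{Proc. 41st ACM Symposium on Theory of Computing}, 2009.

\bibitem{Dv} A.~Dvoretzky. Some results on convex bodies and Banach spaces. In \emph{Proc. Internat. Sympos. Linear Spaces (Jerusalem, 1960)}, pages 123--160, 1961.

\bibitem{El} G.~Elekes. A geometric inequality and the complexity of computing volume. \emph{Discrete Comput. Geom.}, 1:289--292, 1986.

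\bibitem{Fr} D.~Fresen. Explicit Euclidean embeddings in permutation invariant normed spaces. \emph{Adv. Math.}, 266:1--16, 2014.

\bibitem{Go} Y.~Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.}, 50:265--289, 1985.

\bibitem{GLR} V.~Guruswami, J.~R.~Lee and A.~Razborov. Almost Euclidean subspaces of $\ell_1^N$ via expander codes. \emph{Combinatorica}, 30:47--68, 2010.

\bibitem{HW} D.~Haussler and E.~Welzl. $\eps$-nets and simplex range queries. \emph{Discrete Comput. Geom.}, 2:127--151, 1987.

\bibitem{In} P.~Indyk. Uncertainty principles, extractors, and explicit embeddings of $\ell_2$ into $\ell_1$. In \emph{Proc. 39th ACM Symposium on Theory of Computing}, 2007.

\bibitem{IS} P.~Indyk and S.~Szarek. Almost-Euclidean subspaces of $\ell_1^N$ via tensor products: a simple approach to randomness reduction. arXiv:1001.0041.

\bibitem{KMN} D.~Kane, R.~Meka and J.~Nelson. Almost optimal explicit Johnson-Lindenstrauss families. In \emph{Proc. APPROX-RANDOM}, 2011. See also R.~Meka, arXiv:1011.6397.

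\bibitem{Kh} L.~G.~Khachiyan. Rounding of polytopes in the real number model of computation. \emph{Math. Oper. Res.}, 21:307--320, 1996.

\bibitem{KM} B.~Klartag and S.~Moshe. A polynomial bound in Dvoretzky's theorem. arXiv:2610.03204.

\bibitem{LS} S.~Lovett and S.~Sodin. Almost Euclidean sections of the $N$-dimensional cross-polytope using $O(N)$ random bits. arXiv:math/0701102.

\bibitem{Me} S.~Mendelson. An isomorphic Dvoretzky-Milman Theorem using general random ensembles. arXiv:2010.14404.

\bibitem{Mi} V.~D.~Milman. A new proof of A.~Dvoretzky's theorem on cross-sections of convex bodies. \emph{Funkcional. Anal. i Prilo\v{z}en.}, 5(4):28--37, 1971.

\bibitem{TZ} M.~Thorup and U.~Zwick. Approximate distance oracles. \emph{J. ACM}, 52:1--24, 2005.

\bibitem{Ve} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
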